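# ON THE COST OF FOLLOWING STURM–ZHANG WEIGHTED CENTERS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sturm and Zhang construct weighted centers by Newton steps whose targets move along a line segment in v-space. From a weight $W$ to $W/2$ they use $O(\|W\|_F/\lambda_{\min}(W))$ targets. We prove a matching lower bound for programs of order 7. It holds for every rule that takes full Newton steps, moves the target monotonically along the segment, and keeps the Frobenius error within a fixed multiple of the smallest eigenvalue of the target. The bound is exponential in the input size. For programs of growing order, we prove that it is PSPACE-hard to approximate, within a small constant factor, a given entry of the center that such a rule reaches. The same holds for the optimal solution at the end of the Nesterov–Todd affine scaling trajectory. Both results use ill-conditioned weights.

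**Key words.** semidefinite programming, weighted center, Nesterov–Todd direction, lower bound, PSPACE-hardness.

## 1. Introduction

Every interior primal-dual pair of a linear program lies on a weighted path, along which the products $x_iz_i$ decrease in fixed proportions. The path ends at a weighted analytic center of the optimal face (Megiddo [12]). It can be followed by Newton's method, and the iteration bounds of Jansen et al. [10] for doing so deteriorate as the weights become unequal.

Sturm and Zhang [20] carried this framework over to semidefinite programming. They call a feasible pair $(X,Z)$ a $W$-center if $XZ$ and $W^2$ have the same eigenvalues. To prove that such centers exist, they move a target along a segment from a known weight to the desired one and track it with Newton steps. Two questions remain. The number of steps grows linearly with the condition number $\kappa$ of the weight, and one may ask whether adaptive step lengths can remove this dependence. Also, $W$-centers are not unique, and one may ask which of them the construction selects.

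Other weighted paths have been defined by Monteiro and Pang [15], Monteiro and Zanjácomo [16] and Chua [5]; see [14] for recent work. Those paths solve algebraic equations. The curve underlying the Sturm–Zhang construction instead solves a differential equation. For targets $tW$ it is the integral curve of the Nesterov–Todd [17] affine scaling direction. The asymptotics of curves of this kind were studied by Sim and Zhao [19] and Sim [18].

In this paper we answer both questions. Consider full Newton steps towards targets $t_kW$, with $t_k$ nonincreasing and with Frobenius errors at most $\beta t_k\lambda_{\min}(W)$, where $\beta$ is any fixed constant.

* There are programs of order 7 on which every such sequence needs $\Omega(\kappa)$ steps to reach $t=1/2$, and on which the trajectory has length $\Omega(\kappa)$ in the barrier metric. For linear programs of fixed order, $O(\sqrt\kappa\log^2\kappa)$ steps suffice and the length is $O(\log\kappa)$.
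* There are programs of polynomial size, with exponentially large $\kappa$, on which every such sequence carries out a prescribed polynomial space computation. The answer appears in one diagonal entry of every iterate with $t_k\le1/2$, and in the limit of the trajectory.

The closest lower bounds known to us concern linear programming. Megiddo and Shub [13] showed that primal affine scaling trajectories can pass near exponentially many vertices. Allamigeon et al. [2] constructed central paths that require exponentially many steps, using coefficients of exponential bit size. In both cases the dimension grows. PSPACE-hardness of predicting an algorithm is known for homotopy methods (Goldberg, Papadimitriou and Savani [8]) and for simplex pivoting rules [1, 7], and our second question is modeled on that work. We know of no earlier result of this type for an interior point method. The simulation of a machine by a differential equation in Section 6 uses the two-register method of Branicky [4], with error correction in the spirit of [9].

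Section 2 recalls the Newton step, and Section 3 derives exact identities for its error. Section 4 constructs programs on which Newton's method is forced to integrate a prescribed differential equation. The lower bound is proved in Section 5 and the hardness result in Section 6. Section 7 discusses their scope.

**Notation.** We write $\mathcal S$ for the symmetric matrices of order $n$, with inner product $X\bullet Y=\operatorname{tr}XY$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $W\succ0$, $\kappa(W)=\lambda_{\max}(W)/\lambda_{\min}(W)$. Block diagonal matrices are written with $\oplus$, and $\mathbf 1$ is the all-one vector. Scalar functions act on vectors componentwise.

## 2. Newton steps along a ray of weights

### 2.1. Problem statement

Given a subspace $\mathcal A\subseteq\mathcal S$ and $C_1,C_2\in\mathcal S$, consider
$$
(SDP)\qquad \min\{X\bullet Z\mid X-C_1\in\mathcal A,\ Z-C_2\in\mathcal A^\perp,\ X\succeq0,\ Z\succeq0\}.
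$$
A *state* is a pair $(L,V)$, with $L$ invertible and $V\succ0$, such that
$$
X=LVL^{\mathrm T},\qquad Z=L^{-\mathrm T}VL^{-1}
$$
is feasible. Then $(X,Z)$ is a $V$-center, with duality gap $\|V\|_F^2$. Let $\mathcal R_L$ be the orthogonal reflection of $\mathcal S$ that fixes $L^{-1}\mathcal AL^{-\mathrm T}$ and negates its orthogonal complement.

### 2.2. The Newton step

The Newton step of [20] from $(L,V)$ towards a target $F\succ0$ computes $D=\mathcal R_L(F-V)$ and moves to
$$
X_+=L(F+D)L^{\mathrm T},\qquad Z_+=L^{-\mathrm T}(F-D)L^{-1}.
$$
The step is *defined* if $F\pm D\succ0$. There are then unique $G\succ0$ and $V_+\succ0$ with
$$
GV_+G=F+D,\qquad G^{-1}V_+G^{-1}=F-D, \tag{1}
$$
and the new state is $(LG,V_+)$. We have
$$
\|D\|_F=\|F-V\|_F,\qquad \|V_+\|_F^2=\|F\|_F^2-\|D\|_F^2. \tag{2}
$$

### 2.3. Runs

Fix a state $(L^{(0)},W)$. A *$\beta$-run* is a finite or infinite sequence of defined Newton steps from this state towards targets $t_1W,t_2W,\ldots$, where $1=t_0\ge t_1\ge\cdots>0$, such that
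$$
\|V^{(k)}-t_kW\|_F\le\beta\,t_k\lambda_{\min}(W)\quad\text{for all }k. \tag{3}
$$
The $t_k$ may be chosen with full knowledge of the problem. Repeating a target gives a corrector step. Thus short-step, largest-step and predictor-corrector choices of the targets are all included.

## 3. The exact form of the higher order terms

**Lemma 3.1.** *Suppose that (1) holds, and put*
$$
R=F-V_+,\qquad K=(G-I)(G+I)^{-1},\qquad Q=(G^2-I)(G^2+I)^{-1}.
$$
*Then*
$$
R+KRK=KD+DK, \tag{4}
$$
$$
D+QDQ=QF+FQ. \tag{5}
$$
*Moreover $\|Q\|<1$, $\|Kx\|\le\|Qx\|\le2\|Kx\|$ for all $x$, and $\|R\|_F\le\|Q\|\,\|D\|_F$. If $\rho=\|D\|_F/\lambda_{\min}(F)<1$, then*
$$
\|R\|_F\le\bigl(1-\sqrt{1-\rho^2}\bigr)\lambda_{\min}(F). \tag{6}
$$

**Proof:**
Choose an orthonormal basis in which $G=\operatorname{diag}(e^{h_i})$. By (1),
$$
F_{ij}=\cosh(h_i+h_j)(V_+)_{ij},\qquad D_{ij}=\sinh(h_i+h_j)(V_+)_{ij}.
$$
Hence
$$
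R_{ij}=\tanh\Bigl(\frac{h_i+h_j}2\Bigr)D_{ij},\qquad D_{ij}=\tanh(h_i+h_j)F_{ij}.
$$
Since $K=\operatorname{diag}(\tanh(h_i/2))$ and $Q=\operatorname{diag}(\tanh h_i)$, the addition formula for $\tanh$ gives (4) and (5). The norm inequalities can be read off from the same expressions. Finally, $|\tanh2h_i|=|D_{ii}|/F_{ii}\le\rho$, so $\|Q\|\le\rho/(1+\sqrt{1-\rho^2})$. This gives (6). □

The estimate (6) is a sharper form of [20, Lemma 3.5]. It gives the following version of the upper bound of that paper.

**Corollary 3.1.** *Start with $V^{(0)}=F_0$, and let the targets satisfy $\|F_{k+1}-F_k\|_F\le\lambda_{\min}(F_{k+1})/3$. Then all steps are defined and $\|V^{(k)}-F_k\|_F\le\lambda_{\min}(F_k)/5$. In particular, some $\frac15$-run reaches $t=1/2$ in $\lceil3\|W\|_F/\lambda_{\min}(W)\rceil$ steps.*

**Proof:**
We have $\lambda_{\min}(F_k)\le\frac43\lambda_{\min}(F_{k+1})$. Inductively, each step has $\rho\le\frac13+\frac15\cdot\frac43=\frac35$. It is therefore defined, and (6) gives the factor $\frac15$. For the last claim use decrements $\lambda_{\min}(W)/(6\|W\|_F)$ in $t$. □

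These are the targets used in the proof of [20, Theorem 4.1] for the segment from $W$ to $W/2$. There, each target is repeated until convergence. The convergence is locally uniform in the starting state, so the center constructed in that proof is a limit of endpoints of $\frac15$-runs.

Now let the decrements tend to zero. Define $L(t)$ by
$$
L'=LS,\qquad t(SW+WS)=\mathcal R_L(W),\qquad L(1)=L^{(0)}. \tag{7}
$$
The matrix $S$ is smooth in $(L,t)$, and $\|S\|_F\le\|W\|_F/(2t\lambda_{\min}(W))$. So $L(t)$ exists and is invertible on $(0,1]$. With equal decrements $h\to0$, (6) gives $V^{(k)}=t_kW+O(h^2)$, and then (5) gives $G=I-hS+O(h^2)$. The runs thus form a consistent Euler scheme for (7), and they converge to $(L(t),tW)$ uniformly on compact subintervals.

We call the corresponding feasible curve $(X(t),Z(t))$ the *trajectory*. It satisfies
$$
X'+(LL^{\mathrm T})Z'(LL^{\mathrm T})=2X/t,
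$$
so it is the Nesterov–Todd affine scaling trajectory. Its *length* will mean
$$
\int_{1/2}^1\|X^{-1/2}X'X^{-1/2}\|_F\,dt.
$$
Since $L^{-1}X'L^{-\mathrm T}=W+\mathcal R_L(W)$, the length is at most $2\|W\|_F/\lambda_{\min}(W)$.

## 4. Programs whose runs solve a differential equation

### 4.1. The construction

Let $\varphi(d)=1/(1+d)$. Given $M\in\Re^{m\times m}$ and $q\in\Re^m$, define the vector field
$$
f(d)=q+M\varphi(d). \tag{8}
$$
Take parameters $\gamma>0$ and $T\ge1$, and put $\varepsilon=\gamma^6/T$. For $\tau\in\Re$ and $y\in\Re^m$, write $u=\tau q+My$ and
$$
H(\tau,y)=\bigoplus_{j=1}^m\begin{bmatrix}-y_j-\varepsilon\gamma^2u_j&0&0\\0&y_j&\tau-y_j\\0&\tau-y_j&\gamma^2u_j\end{bmatrix},
\qquad
\Omega=\bigoplus_{j=1}^m\begin{bmatrix}1&0&0\\0&1&0\\0&0&\varepsilon\end{bmatrix}.
$$
Our program has order $n=3m+1$ and data
$$
\mathcal A=\{(-\tau)\oplus\gamma^4H(\tau,y)\mid\tau\in\Re,\ y\in\Re^m\},\qquad C_1=C_2=W=1\oplus\Omega. \tag{9}
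$$
The initial state is $(I,W)$.

The idea is as follows. Because the weight $\varepsilon$ is small, the scaling $d_j$ of the third coordinate in block $j$ can change very quickly. The same scaling determines the cost of moving the $(2,3)$ entry. The projection in the Newton step therefore chooses $\Delta y\approx\varphi(d)\Delta\tau$. The $(3,3)$ entries feed this choice back into $d$, giving $\Delta d\approx Tf(d)\Delta\tau$.

All matrices in a run keep the block structure of (9). We write $X=x\oplus X_b$, $Z=z\oplus Z_b$, $V=v\oplus V_b$ and $L=\ell\oplus L_b$. Since $\Omega\bullet H(\tau,y)=0$, feasibility means
$$
x=1-\tau,\qquad X_b=\Omega+\gamma^4H(\tau,y), \tag{10}
$$
$$
z=1+\gamma^4Z_b\bullet H(1,0),\qquad Z_b\bullet H(0,y')=0\ \text{ for all }y'. \tag{11}
$$

Fix $\Lambda\ge\max\{2,m,\beta,\|M\|,\|q\|\}$. **In this section, $O(\cdot)$ hides only factors bounded by a universal polynomial in $\Lambda$, and $1/\gamma$ is assumed to exceed a sufficiently large such polynomial.** In particular, all estimates are uniform in $T$ and in the run.

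The $(3,3)$ entry of a block is called its *corner*. Let $c(A)\in\Re^m$ be the vector of corners of $A$, and put
$$
\|A\|_\gamma=\|A\|_F+\gamma^{-2}\|c(A)\|.
$$

### 4.2. Normalizing a step

Consider one step of a $\beta$-run. We drop the index $k$ and mark new quantities with $+$. By (2) and (3),
$$
\|D\|_F^2\le2\|F\|_F\|F-V_+\|_F=O(\varepsilon)t_+^2,\qquad \|D\|_F\ge(t-t_+)\|W\|_F-\beta\varepsilon t.
$$
Hence
$$
D=O(\sqrt\varepsilon)\,t,\qquad t-t_+=O(\sqrt\varepsilon)\,t. \tag{12}
$$

We next remove a scalar factor. Starting from $s_0=1$, define
$$
\omega=1-s/t_+,\qquad s_+=t_+\sqrt{1-\omega^2},\qquad r=\frac{1-\omega}{1+\omega}.
$$
If $0\le t-s\le\sqrt\varepsilon\,t$, then (12) gives $\omega=O(\sqrt\varepsilon)$, and so $0\le t_+-s_+\le\omega^2t_+=O(\varepsilon)t_+$. By induction these bounds hold at every step. Define $\hat L$, $E$ and $U$ by
$$
\hat L=\sqrt s\,L_b,\qquad V_b=s(\Omega+E),\qquad (F+D)_b=s(\Omega+U).
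$$
By (3) and (12),
$$
E=O(\varepsilon),\qquad E_+=O(\varepsilon),\qquad U=O(\sqrt\varepsilon). \tag{13}
$$
Since $2t_+-s=s/r$, the old and new iterates are
$$
\begin{aligned}
X_b&=\hat L(\Omega+E)\hat L^{\mathrm T},& Z_b&=s^2\hat L^{-\mathrm T}(\Omega+E)\hat L^{-1},\\
(X_+)_b&=\hat L(\Omega+U)\hat L^{\mathrm T},& (Z_+)_b&=(s^2/r)\hat L^{-\mathrm T}(\Omega-rU)\hat L^{-1}.
\end{aligned} \tag{14}
$$
Put $\hat G=r^{-1/4}G_b$, $\hat D=U/(1+\omega)$ and $\hat F=\Omega+\omega\hat D$. Using $s_+=s/\sqrt r$, equation (1) becomes
$$
\hat G(\Omega+E_+)\hat G=\hat F+\hat D,\qquad \hat G^{-1}(\Omega+E_+)\hat G^{-1}=\hat F-\hat D,
$$
and $\hat L_+=\hat L\hat G$. In the rest of this section, $K,Q,R$ are the matrices of Lemma 3.1 for this normalized system. Thus
$$
E_+=\omega\hat D-R. \tag{15}
$$

The next lemma extracts from the neighborhood condition the restriction that will limit the step length.

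**Lemma 4.1.** *In each block, all entries of $K$ and $Q$ other than the corner are $O(\|U\|)$, and*
$$
2\varepsilon Q_{33}=(1+Q_{33}^2-2\omega Q_{33})\hat D_{33}+O\bigl(\|U\|^2(|Q_{33}|+\sqrt\varepsilon)\bigr), \tag{16}
$$
$$
U_{23}U_{33}=O(\varepsilon^2). \tag{17}
$$

**Proof:**
By (5),
$$
Q\Omega+\Omega Q=\hat D+Q\hat DQ-\omega(Q\hat D+\hat DQ).
$$
The right side is $O(\|U\|)$, and $\Omega_{ii}+\Omega_{jj}\ge1$ away from the corner. So the first two columns of the block of $Q$ are $O(\|U\|)$. The same holds for $K$, because $\|Kx\|\le\|Qx\|$. Symmetry gives the first claim. Expanding the corner of the displayed equation then gives (16).

Since $\|U\|^2=O(\varepsilon)$ and $|Q_{33}|\le2|K_{33}|+O(\sqrt\varepsilon)$, equation (16) implies
$$
|U_{33}|=O(\varepsilon)(|K_{33}|+\sqrt\varepsilon).
$$
By (13) and (15), $R=O(\varepsilon)$. The $(2,3)$ entry of (4) therefore reads $\hat D_{23}K_{33}+O(\|U\|^2)=O(\varepsilon)$. Thus $U_{23}K_{33}=O(\varepsilon)$. Multiplying the last display by $|U_{23}|=O(\sqrt\varepsilon)$ gives (17). □

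### 4.3. The effect of one step

When the corners of $\hat L$ are positive, we denote them by $\sqrt{d_j}$ and factor
$$
\hat L=N\Sigma,\qquad \Sigma=\bigoplus_j\operatorname{diag}(1,1,\sqrt{d_j}),\qquad c(N)=\mathbf 1.
$$
Define a time increment $a\ge0$ and an error measure $\zeta$ by
$$
a=T(t^2-t_+^2),\qquad \zeta=Tt\bigl(|t-v|+|t-s|\bigr)+\frac{\gamma^2}{\varepsilon}\|E\|_\gamma.
$$
Initially $d=\mathbf 1$, $N=I$ and $\zeta=0$. Let
$$
\mathcal K=\{d\in[\tfrac13,3]^m\mid\|f(d)\|_\infty\ge1/\Lambda\}.
$$

**Lemma 4.2.** *Suppose that $d\in\mathcal K$, $\|N-I\|\le\gamma^3$ and $\zeta\le\gamma$. Then $d_+$ is defined, and*
$$
a=O(\gamma),\qquad \zeta_+=O(\gamma)(a+\zeta),\qquad d_+-d=af(d)+O(\gamma a+\zeta), \tag{18}
$$
$$
N_+-N=O(\gamma^4)\frac{a+\zeta}T,\qquad X_+-X=O(1)\frac{a+\zeta}T. \tag{19}
$$

**Proof:**
*The direction.* Let $\hat H=\hat L^{-1}H\hat L^{-\mathrm T}$. Let $P$ be the orthogonal projection onto $\{\hat H(0,y)\mid y\in\Re^m\}$, and let $J$ be the element of least norm in $\{\hat H(1,y)\mid y\in\Re^m\}$. By (10) and (14), $U-E=\gamma^4\hat H(\Delta\tau,\Delta y)$. By (11) and (14), $P(\Omega+E)=P(\Omega-rU)=0$. With $h=\gamma^4\Delta\tau$, it follows that
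$$
U=hJ+E-(1+1/r)PE. \tag{20}
$$

If $N$ is replaced by $I$ and the terms containing $\gamma^2$ are deleted from $H$, then $\|\hat H(1,y)\|_F^2$ becomes
$$
2\sum_j\bigl(y_j^2+(1-y_j)^2/d_j\bigr).
$$
This function has Hessian at least $4I$ and minimizer $\varphi(d)$. The replacement changes the coefficients by $O(\gamma^2)$, so $J=\hat H(1,y)$ with $y=\varphi(d)+O(\gamma^2)$. Consequently $\|J\|_\gamma=O(1)$, and in block $j$
$$
J_{23}=\frac{\sqrt{d_j}}{1+d_j}+O(\gamma^2)\ge\frac13,\qquad d_jJ_{33}=\gamma^2f_j(d)+O(\gamma^3). \tag{21}
$$
Also $\|\hat H(0,y)\|_F\ge\|y\|$ and $c(\hat H(0,y))=O(\gamma^2)\|y\|$, whence $\|PE\|_\gamma=O(\|E\|_F)$. Writing $e=\|E\|_\gamma$, we obtain from (13) and (20)
$$
\|U\|_\gamma=O(|h|+e),\qquad U_{23}=hJ_{23}+O(\varepsilon),\qquad U_{33}=hJ_{33}+O(\gamma^2e). \tag{22}
$$

*The step is short.* The hypothesis $\zeta\le\gamma$ gives $e\le\varepsilon/\gamma$. Choose a block with $|f_j(d)|\ge1/\Lambda$. Substituting (21) and (22) into (17) gives
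$$
(\gamma h)^2=O(\varepsilon\gamma|h|+\varepsilon^2).
$$
Therefore
$$
h=O(\varepsilon/\gamma),\qquad U=O(\varepsilon/\gamma)=O(\gamma^5),\qquad c(U)=O(\gamma\varepsilon). \tag{23}
$$
Now (16) shows, in every block, that $Q_{33}=O(\gamma)$ and
$$
2\varepsilon Q_{33}=U_{33}+O(\gamma^3)\|U\|_\gamma. \tag{24}
$$
In particular $Q=O(\gamma)$ and $K=O(\gamma)$.

*The new error and scaling.* Lemma 3.1 gives $R=O(\gamma)\|U\|$. The corners of (4) give
$$
c(R)=O\bigl(\gamma\|c(U)\|+\|U\|^2+\gamma^2\|R\|\bigr)=O(\gamma^3)\|U\|_\gamma.
$$
Together with (15), this yields
$$
\|E_+\|_\gamma=O(\gamma)\|U\|_\gamma. \tag{25}
$$

The matrix $\hat G=((I+Q)(I-Q)^{-1})^{1/2}$ is a Lipschitz function of $Q$ on $\|Q\|\le1/2$. By Lemma 4.1,
$$
\hat G=\bigoplus_j\operatorname{diag}(1,1,g_j)+O(\|U\|),\qquad g_j^2=\frac{1+Q_{33}}{1-Q_{33}},
$$
with $Q_{33}$ taken from block $j$. Since $\hat L_+=N\Sigma\hat G$, the corners of $\hat L_+$ are positive, and
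$$
N_+=N+O(\|U\|),\qquad (d_+)_j=d_jg_j^2+O(\|U\|). \tag{26}
$$
By (24), $\varepsilon(d_+-d)_j=d_jU_{33}+O(\gamma^3)\|U\|_\gamma$. Then (21) and (22) give
$$
d_+-d=\frac{\gamma^2}\varepsilon\bigl(hf(d)+O(\gamma|h|+e)\bigr)=T\Delta\tau\,f(d)+O(\gamma T|\Delta\tau|+\zeta). \tag{27}
$$

*The scalar block.* It remains to compare $T\Delta\tau$ with $a$. Let $D_0$ be the scalar block of $D$. We have $xz=v^2$, $v_+^2=t_+^2-D_0^2$, and
$$
-z\Delta\tau+x\Delta z=2v(t_+-v),\qquad -z\Delta\tau-x\Delta z=2vD_0. \tag{28}
$$
By (11) and (14), $z=1+O(\gamma^4)$, so $x=O(1)$, and
$$
\Delta z=O(\gamma^4)\bigl(t|t_+-s|+\|U\|+\|E\|\bigr).
$$
Since $Tt|t_+-s|\le a+\zeta$, this and (22) give $T\Delta z=O(\gamma^4)(a+\zeta+T|\Delta\tau|)$. By (3) and (12),
$$
2Tv(v-t_+)=a\bigl(1+O(\sqrt\varepsilon)\bigr)+O(\zeta).
$$
The first equation in (28) now yields
$$
T\Delta\tau=a+O(\gamma a+\zeta). \tag{29}
$$

By (23), $T\Delta\tau=\gamma^2h/\varepsilon=O(\gamma)$, so $a=O(\gamma)$. Equations (27) and (29) give the formula for $d_+-d$. From (22) and (29),
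$$
\|U\|_\gamma+e=O(\gamma^4)(a+\zeta)/T. \tag{30}
$$
With (14), (26) and (29), this proves (19).

Finally, the second equation in (28) gives $Tt|D_0|=O(a+\zeta)$. Using (12) and $\omega=O(\sqrt\varepsilon)$, we get
$$
Tt_+\bigl(|t_+-v_+|+|t_+-s_+|\bigr)\le T\bigl(D_0^2+(t_+-s)^2\bigr)=O(\sqrt\varepsilon)(a+\zeta).
$$
Together with (25) and (30), this proves the bound on $\zeta_+$. □

### 4.4. The effect of many steps

Put $\theta_k=T(1-t_k^2)$, so that $a_k=\theta_{k+1}-\theta_k$. Call an index $k$ *regular* if $d^{(0)},\ldots,d^{(k)}$ are defined and lie in $\mathcal K$. Let $X_j^{(k)}$ denote the $j$th block of order 3 in $X^{(k)}$, and let
$$
\mathcal K'=\{d\in[\tfrac12,2]^m\mid\|f(d)\|_\infty\ge2/\Lambda\}.
$$

**Lemma 4.3.** *There is a universal polynomial $p_0$ with the following property. Let $0<\chi\le1$, $\gamma\le\chi2^{-p_0(\Lambda)}$ and $T\ge1$, and consider any $\beta$-run for (9). Suppose that $i$ is regular and that the solution of*
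$$
\delta'=f(\delta),\qquad\delta(0)=d^{(i)}
$$
*stays in $\mathcal K'$ on $[0,7]$. Then every index $k\ge i$ with $\theta_k\le\theta_i+7$ is regular, the next step (if any) has $a_k\le\chi$, and*
$$
\|d^{(k)}-\delta(\theta_k-\theta_i)\|\le\chi,
$$
$$
\bigl|\varepsilon^{-1}\det X_j^{(k)}-d_j^{(k)}\bigr|\le\chi,\qquad \bigl|\varepsilon^{-1}(X^{(k)}_j)_{33}-d_j^{(k)}\bigr|\le\chi T. \tag{31}
$$

**Proof:**
We first show by induction that the hypotheses of Lemma 4.2 hold at every regular index $k$. They hold at $k=0$. If they hold before $k$, then (18) gives $\zeta_k=O(\gamma^2)\le\gamma$. Summing the recursion for $\zeta$ gives, for any $i'\le k$,
$$
\sum_{l=i'}^k\zeta_l\le2\zeta_{i'}+O(\gamma)(\theta_k-\theta_{i'}). \tag{32}
$$
Take $i'=0$ and use $\theta_k\le T$. Then (19) gives $\|N^{(k)}-I\|=O(\gamma^4)\le\gamma^3$, which completes the induction.

By (18), the $d^{(l)}$ obey Euler's method for $f$, with steps $a_l=O(\gamma)$ and perturbations $O(\gamma a_l+\zeta_l)$. By (32), these perturbations sum to $O(\gamma)$ over a time interval of length 7. On $[\frac13,3]^m$, both $f$ and its derivative are $O(1)$. If the indices before $k$ are regular, the discrete Gronwall inequality therefore gives
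$$
\|d^{(k)}-\delta(\theta_k-\theta_i)\|\le\gamma\exp(O(1)).
$$
For a suitable $p_0$ this is at most $\chi$, and it is also small enough to imply $d^{(k)}\in\mathcal K$. Regularity thus propagates through the interval.

For (31), use $X_b=N\Sigma(\Omega+E)\Sigma N^{\mathrm T}$ with $N-I=O(\gamma^4)$, $E=O(\varepsilon)$ and $\|c(E)\|\le\gamma\varepsilon$. These give
$$
\det X_j=\varepsilon d_j(1+O(\gamma)),\qquad (X_j)_{33}=\varepsilon d_j+O(\gamma\varepsilon+\gamma^8).
$$
Since $\gamma^8=\varepsilon\gamma^2T$, both bounds follow. □

## 5. The lower bound

In Lemma 4.3, $\gamma$ does not depend on $T$. To exploit this, we need a field of the form (8) whose solutions stay away from equilibria even under persistent small perturbations.

**Lemma 5.1.** *For $m=2$ there are rational $M,q$ and a compact set $\mathcal T\subset(\frac12,2)^2$ such that $\mathbf 1\in\mathcal T$, $f$ has no zero in $\mathcal T$, and the flow of $f$ maps $\mathcal T$ into its interior at all positive times.*

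**Proof:**
Use coordinates $x=d-\mathbf 1$. Let $\phi(x)=2-4\varphi(1+x)=2x/(2+x)$ and $\phi_i=\phi(x_i)$. Every affine function of $(\phi_1,\phi_2)$ has the form (8). Consider first
$$
f_0=(\phi_1+\phi_2,\ -2\phi_1-\phi_2).
$$
Its linearization at the origin has eigenvalues $\pm\mathrm i$, so nearby orbits wind around the origin. Since $\phi'=(1-\phi/2)^2$,
$$
\operatorname{div}f_0=-\phi_1+\phi_2+\tfrac14(\phi_1^2-\phi_2^2).
$$
Let $\Psi'=\phi$ and $B=-3x_1-2x_2-\frac16(2\Psi(x_1)+\Psi(x_2))$. Then
$$
\nabla B\cdot f_0=\phi_1-\phi_2-\tfrac16(2\phi_1^2-\phi_2^2),\qquad \operatorname{div}(e^Bf_0)=-\tfrac1{12}e^B(\phi_1^2+\phi_2^2).
$$

Follow an orbit near the origin for one turn, from the positive $x_1$-axis back to that axis, and close it with a segment of the axis. The outward flux of $e^Bf_0$ through this closed curve is negative. It would be zero if the orbit were periodic, and positive if the orbit returned farther out. Hence every nearby orbit returns strictly closer, and the origin is asymptotically stable.

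By Massera's converse Lyapunov theorem [11], an asymptotically stable equilibrium of a smooth autonomous field has a local $C^1$ Lyapunov function whose derivative along the field is strictly negative off the equilibrium. A small sublevel set is a compact neighborhood $\mathcal T_0$ of the origin on whose boundary $f_0$ points strictly inward.

Now put $f=f_0+\alpha(\phi_1,\phi_2)+(\alpha',0)$. Choose a small rational $\alpha>0$, and then a much smaller rational $\alpha'\ne0$. The field still points inward on the boundary of $\mathcal T_0$. It is an invertible affine function of $(\phi_1,\phi_2)$, so it has only one zero $x^*$, which is close to the origin but different from it. The eigenvalues at $x^*$ are close to $\alpha\pm\mathrm i$. Hence $f$ points strictly out of suitable arbitrarily small ellipses around $x^*$. Obtain $\mathcal T$ by removing from $\mathcal T_0$ the interior of one that does not contain the origin. □

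**Theorem 5.1.** *For every $\beta\ge1$ there are $c_\beta>0$ and $\kappa_\beta$ with the following property. For each integer $\kappa\ge\kappa_\beta$ there is a program of order 7, with rational data of bit size $O_\beta(\log\kappa)$ and a state $(I,W)$ with $\kappa(W)=\kappa$, such that:*

1. *every $\beta$-run with $t_k\le1/2$ has $k\ge c_\beta\kappa$;*
2. *the trajectory has length at least $c_\beta\kappa$.*

**Proof:**
Take $f$ and $\mathcal T$ from Lemma 5.1, with flow $\Phi$, and choose $\Lambda$ so that $\mathcal T\subseteq\mathcal K'$. Choose $\chi\le1$ smaller than the distance from the compact set $\Phi_{[6,7]}(\mathcal T)$ to the complement of $\mathcal T$. Fix a rational $\gamma$ as in Lemma 4.3. Use the program (9) with $\varepsilon=1/\kappa$ and $T=\gamma^6\kappa$.

Suppose that $i$ is regular and $d^{(i)}\in\mathcal T$, as is the case for $i=0$. Lemma 4.3 then applies. Its time steps are at most 1, so if the run reaches time $\theta_i+6$, it has an index $i'$ with $\theta_{i'}-\theta_i\in[6,7]$. By the choice of $\chi$, $d^{(i')}\in\mathcal T$. Repeating the argument shows that every step has $a_k\le1$. If $t_k\le1/2$, then
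$$
k\ge\theta_k\ge\tfrac34\gamma^6\kappa.
$$

For the length, compactness and the absence of zeros give
$$
\min_{d\in\mathcal T}\ \max_{0\le\theta\le5}\|\Phi_\theta(d)-d\|>0.
$$
Take $\chi$ sufficiently small in terms of this constant. By Lemma 4.3, each of the intervals from $i$ to $i'$ then contains two iterates at which some $\log\det X_j$ differs by at least a constant $c_1>0$. A run ending at $t=1/2$ contains at least $\lfloor3T/28\rfloor$ such intervals.

Let the mesh of the run tend to zero, and pass to a subsequence along which the selected parameter values and block indices converge. The same differences then occur on the trajectory, over nonoverlapping intervals. Since
$$
|(\log\det X_j)'|\le\sqrt3\,\|X^{-1/2}X'X^{-1/2}\|_F,
$$
the length is at least $c_1\lfloor3T/28\rfloor/\sqrt3$. □

Here $\|W\|_F/\lambda_{\min}(W)\le\sqrt7\,\kappa$, so both bounds match those of Section 3 up to a constant factor. Neither lower bound is possible in linear programming.

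**Proposition 5.1.** *Let $\mathcal A$ consist of diagonal matrices, and let the initial state be $(I,W)$ with $W$ diagonal and $\kappa=\kappa(W)\ge2$. Then the trajectory has length $O_n(\log\kappa)$, and some $1$-run reaches $t=1/2$ in $O_n(\sqrt\kappa\log^2\kappa)$ steps.*

**Proof:**
Identify diagonal matrices with vectors, and scale so that $\max_iw_i=1$. The trajectory is the unique positive feasible solution of $x_iz_i=t^2w_i^2$. Orthogonality gives $w^{\mathrm T}(x+z)=(1+t^2)\|w\|^2$. On $[\frac12,1]$ all $x_i,z_i$ therefore lie between $1/(8n\kappa^3)$ and $2n\kappa$.

These functions belong to a semialgebraic family that depends only on $n$. In such a family the number of intervals of monotonicity is uniformly bounded [3]. Thus $\log x_i$ and $\log z_i$ have total variation $O_n(\log\kappa)$, which proves the first claim.

Let $\sigma(t)=1+\|\mathcal R_{L(t)}(w)/w\|$, with componentwise division. By (7), $\mathcal R_L(w)/w=\frac t2(\log(x/z))'$, so $\int_{1/2}^1\sigma=O_n(\log\kappa)$. The function $\sigma$ is also uniformly semialgebraic, and $1\le\sigma\le1+\sqrt n\kappa$. Hence $[\frac12,1]$ splits into $O_n(\log\kappa)$ intervals on each of which $\sigma$ varies by at most a factor 2. Subdividing them gives $O_n(\sqrt\kappa\log\kappa)$ decrements $h$ with $h\sigma(t)\le1/(10\sqrt\kappa)$.

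A step with such a decrement from the exact center has $\|D/w\|\le1/(10\sqrt\kappa)$. Any step with $\|D/w\|\le1/(5\sqrt\kappa)$ is defined, and its error is at most
$$
\|D^2/(t_+w)\|\le\frac2{25\kappa}<\frac{t_+\lambda_{\min}(W)}5.
$$
By Lemma 3.1, corrector steps then make $v$ and the logarithm of the scaling converge quadratically to their values at the exact center. The reflection is Lipschitz in this logarithm, with an absolute constant. So $O_n(\log\kappa)$ correctors bring the next $D$ within $1/(10\kappa^2)$ of its value at the exact center. This preserves the condition $\|D/w\|\le1/(5\sqrt\kappa)$. □

## 6. Which center is reached

Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. We may assume that, on acceptance, it marks its first cell and stays there. Encoding configurations cell by cell, we obtain from an input word, in polynomial time, a vector $b^0\in\{0,1\}^\nu$ and a map $\Gamma:\{0,1\}^\nu\to\{0,1\}^\nu$. Each component of $\Gamma$ depends on a bounded number of bits, and $b_1^0=0$. The first bit of $\Gamma^l(b^0)$ is 0 for all $l$ if the word is rejected, and is 1 for all $l\ge2^\nu$ if it is accepted. In this section, constants may depend on the machine but not on the word.

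Let $\psi(x)=3x^2-2x^3$, and let $\tilde\Gamma(u)$ be the multilinear extension of $\Gamma$ evaluated at $\psi(u)$. Both maps send $[-\frac12,\frac32]^\nu$ into $[0,1]^\nu$, and their derivatives vanish at Boolean points. So there is a rational constant $0<\rho\le1/100$ such that, for Boolean $b$,
$$
\|u-b\|_\infty\le5\rho\ \Longrightarrow\ \|\psi(u)-b\|_\infty\le\rho,\quad\|\tilde\Gamma(u)-\Gamma(b)\|_\infty\le\rho. \tag{33}
$$
Put $\lambda(x)=\frac\rho7(1+x)^{k_0}$, with the constant integer $k_0$ so large that $\int_0^\pi\lambda(\sin\theta)\,d\theta\ge\log(2/\rho)$. For $\xi=(u,w,p)\in\Re^\nu\times\Re^\nu\times\Re^2$, define $\xi'=g(\xi)$ by
$$
\begin{aligned}
u'&=\lambda(-p_2)\,(\psi(w)-u),\\
w'&=\lambda(p_2)\,(\tilde\Gamma(u)-w),\\
p'&=(-p_2,p_1)+(1-\|p\|^2)\,p.
\end{aligned}
$$
The variable $p$ is a clock that activates the two registers in turn. For $\eta>0$ let
$$
\mathcal B(b)=\{\xi\mid\|u-b\|_\infty\le4\rho,\ \|w-b\|_\infty\le4\rho,\ \|p-(1,0)\|_\infty\le\eta\}.
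$$

**Lemma 6.1.** *There is a constant $0<\eta\le\rho$ such that every solution starting in $\mathcal B(b)$ has these properties:*

1. *on $[0,7]$, $\|\xi\|_\infty\le4/3$ and $\|g(\xi)\|_\infty\ge2/3$;*
2. *at some time $\theta^*\in[6.1,6.5]$, the maximum norm ball of radius $\eta/2$ around $\xi(\theta^*)$ lies in $\mathcal B(\Gamma(b))$;*
3. *if $\Gamma(b)_1=b_1$, then $|u_1-b_1|\le6\rho$ on $[0,7]$.*

**Proof:**
First let $p(0)=(1,0)$, so that $p=(\cos\theta,\sin\theta)$. Since $\lambda\ge0$ on $[-1,1]$, both registers remain in $[-\frac14,\frac54]^\nu$.

On $[0,\pi]$ the register $u$ moves by at most $2\pi\rho/7<\rho$. By (33), $\tilde\Gamma(u)$ stays within $\rho$ of $\Gamma(b)$. Solving the linear equation for $w$ shows that $w(\pi)$ is within $2\rho$ of $\Gamma(b)$. On $[\pi,2\pi]$ the roles are exchanged: $w$ stays within $3\rho$ of $\Gamma(b)$, and $u(2\pi)$ is within $2\rho$ of it. On $[2\pi,7]$ the register $u$ again moves by less than $\rho$. If $\Gamma(b)_1=b_1$, the same estimates give $|u_1-b_1|\le5\rho$ throughout.

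For general $p(0)$, the angle of $p$ increases at unit speed, and $|\|p\|-1|$ decays at exponential rate at least 1. Thus $\|p(\theta^*)-(1,0)\|\le\eta/2$ at some time with $|\theta^*-2\pi|\le2\eta$. On $[-2,2]^{2\nu+2}$ the field $g$ is bounded and Lipschitz in the maximum norm, with constants independent of $\nu$. By Gronwall's inequality, the preceding estimates change by $O(\eta)$. Choose $\eta$ small enough that the changes are below $\rho/2$. □

We next put this system in the form (8). Let $\xi^0=(b^0,b^0,(1,0))$.

**Lemma 6.2.** *For each sufficiently small rational constant $\mu>0$, one can construct in polynomial time rational $A,\tilde M,\tilde q$ such that, with $\iota(\xi)=\mathbf 1+\mu A(\xi-\xi^0)\in\Re^m$:*

1. *the first $2\nu+2$ rows of $A$ form the identity, and $\iota(\xi)_m=1+u_1/4$;*
2. *if $\|\xi\|_\infty\le3/2$, then $\iota(\xi)\in[\frac58,\frac{11}8]^m$ and*
$$
\|\tilde q+\tilde M\varphi(\iota(\xi))-g(\xi)\|_\infty\le C\mu,
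$$
*where the constant $C$ does not depend on $\mu$.*

**Proof:**
As a polynomial in $x=\xi-\xi^0$, each component of $g$ has boundedly many monomials, of bounded degree and with bounded coefficients. Taylor's formula gives
$$
\sum_{S\subseteq\{1,\ldots,k\}}(-1)^{k-|S|}\varphi\Bigl(1+\mu\sum_{l\in S}x_{i_l}\Bigr)=\mu^k\varphi^{(k)}(1)\,x_{i_1}\cdots x_{i_k}+O(\mu^{k+1}),
$$
and $\varphi^{(k)}(1)=(-1)^kk!/2^{k+1}\ne0$. Replace every monomial by the corresponding normalized sum. As rows of $A$ take the coordinate forms, then the linear forms occurring in these sums, and finally $x_1/(4\mu)$. □

**Theorem 6.1.** *Fix $\beta\ge1$. From an input word one can construct in polynomial time a rational program (SDP), with $C_1=C_2=W$ diagonal and positive definite, such that the following holds for the initial state $(I,W)$. Every iterate $X$ of a $\beta$-run with $t_k\le1/2$ satisfies*
$$
X_{nn}\ge1.2\,W_{nn}\ \text{ if the word is accepted},\qquad X_{nn}\le1.1\,W_{nn}\ \text{ if it is rejected}. \tag{34}
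$$
*The trajectory satisfies (34) for $t\le1/2$, and it converges to a strictly complementary optimal pair as $t\downarrow0$.*

*Consequently, it is PSPACE-hard to distinguish the two cases in (34), both for the $(W/2)$-center constructed from this state in [20, Theorem 4.1] and for the limit of the Nesterov–Todd affine scaling trajectory.*

**Proof:**
Let $f(d)=\mu A(\tilde q+\tilde M\varphi(d))$, which has the form (8). Every $d$ can be written uniquely as $d=\iota(\xi)+o$, where the first $2\nu+2$ coordinates of the offset $o$ vanish. Along the flow of $f$ the offset is constant, and
$$
\xi'=\tilde q+\tilde M\varphi(\iota(\xi)+o).
$$
If $\|o\|$ is below a suitable inverse polynomial in $\nu$, the right side is within $2C\mu$ of $g(\xi)$ on $\|\xi\|_\infty\le3/2$.

Fix the constant $\mu$ so small that any such solution starting in a set $\mathcal B(b)$ stays within $\eta/8$ of the corresponding solution of $\xi'=g(\xi)$ on $[0,7]$, and has $\|\xi'\|_\infty\ge1/2$. This is possible by Lemma 6.1 and Gronwall's inequality. Choose $\Lambda\ge4/\mu$ as in Section 4, polynomially bounded in $\nu$. These solutions of $d'=f(d)$ then lie in $\mathcal K'$.

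Set $T=2^{\nu+5}$. Let $\chi T$ be a sufficiently small inverse polynomial in $\nu$, and take $\gamma$ to be the largest power of 2 allowed by Lemma 4.3. The program (9) then has polynomial bit size.

Consider any $\beta$-run. We construct regular indices $0=i_0<i_1<\cdots$ such that $\theta_{i_{l+1}}-\theta_{i_l}\in[6,7]$ and
$$
\xi^{(i_l)}\in\mathcal B(\Gamma^l(b^0)),\qquad\|o^{(i_l)}\|\le l(1+\|A\|)\chi. \tag{35}
$$
This holds for $l=0$, since $d^{(0)}=\mathbf 1=\iota(\xi^0)$. Suppose that it holds for $l$. As $l\le T$, the offset is small enough for the preceding paragraphs, so Lemma 4.3 applies at $i_l$.

During the next 7 time units, the offset changes by at most $(1+\|A\|)\chi$. The $\xi$-coordinates of the iterates stay within $\eta/8+\chi/\mu\le\eta/4$ of the solution of $\xi'=g(\xi)$ from $\xi^{(i_l)}$. If the run reaches the time $\theta_{i_l}+\theta^*$ given by Lemma 6.1, let $i_{l+1}$ be the first index at or after that time. It overshoots by at most $\chi$, so part 2 of that lemma gives (35) for $l+1$. Otherwise all remaining iterates lie in the current interval. In particular, all indices are regular.

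An iterate with $t_k\le1/2$ has $\theta_k\ge24\cdot2^\nu$. It therefore belongs to an interval with $l\ge2^\nu$. By part 3 of Lemma 6.1, $u_1$ is within $7\rho\le0.07$ of 1 if the word is accepted, and within the same distance of 0 otherwise. Now $W_{nn}=\varepsilon$, and (31) gives
$$
\bigl|X_{nn}/W_{nn}-1-u_1/4\bigr|\le|o_m|+\chi T\le0.01.
$$
This proves (34) for runs. By Section 3, it passes to the trajectory and to the center constructed in [20].

It remains to prove convergence. By (19) and (32), $\|X^{(k)}-X^{(i)}\|=O(t_i^2+\zeta_i)$ for $k\ge i$, with constants as in Section 4. By (18), $\zeta_i\le\max_la_l$, which tends to zero with the mesh. Hence $\|X(t')-X(t)\|=O(t^2)$ for $t'\le t$, and $X(t)$ converges. The matrices $\hat L$ and $\hat L^{-1}$ stay bounded, and $E=0$ on the trajectory. By (11) and (14), $Z(t)\to1\oplus0$ and $X(t)\to0\oplus X_b^*$ with $X_b^*\succ0$. This pair is optimal and strictly complementary. □

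## 7. Discussion

Theorem 5.1 shows that the linear dependence on the condition number in the Sturm–Zhang construction is necessary. It survives any choice of step lengths along the segment, any number of correctors, and any constant enlargement of the neighborhood. Theorem 6.1 shows that the selected center cannot be approximated entrywise in polynomial time unless P = PSPACE. In linear programming, by contrast, the center is unique and solves a convex barrier problem.

Neither theorem makes it hard to find *some* center with a given weight. One may move the target from $W$ to $W+\lambda_{\max}(W)I$, then to $W/2+\lambda_{\max}(W)I$, and then to $W/2$. By Corollary 3.1 this takes $O(\sqrt n\log(2\kappa))$ steps, since the smallest eigenvalue can change geometrically on the first and last legs. Centering first is a familiar device; see Jansen et al. [10] and Chua [6]. For the programs of Theorem 5.1 it saves an exponential factor over every run along the straight segment.

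The step bound concerns full Newton steps in the neighborhoods (3). We have not proved it for damped steps or for wide neighborhoods, although the length bound and the hardness of the limit do not depend on any step rule. The constants are small, and we do not know whether order 7 is minimal. We also make no claim that the limit of the trajectory can in general be computed in polynomial space.
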